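\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{\textbf{On the Existence and Structure of Equilibria\\ in a Strategic Model of Pollution Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study the nonzero-sum impulse game of Ferrari and Koch, in which a firm raises and a government lowers a one-dimensional diffusion at fixed and proportional costs. Their verification theorem gives an equilibrium if four nonlinear equations have a solution that satisfies eight inequalities. We prove that a pure Markov equilibrium exists for all values of the fixed costs, provided that each agent's net running payoff is single-peaked and the firm's payoff satisfies a growth condition. For an affine drift, both requirements follow from the assumptions that Ferrari and Koch make on the data. Under the same requirements, all pure stationary Markov equilibria with disjoint closed action regions are of threshold type, where an agent may be passive. These equilibria are totally ordered, and alternating best replies converge to one of them from any threshold strategy. The eight inequalities are redundant, and two critical fixed costs determine exactly when both agents are active in every such equilibrium. For a geometric Brownian motion with power payoffs, we exhibit parameters with at least three equilibria.

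\smallskip
\textbf{MSC2020 subject classification}: 91A15; 93E20; 49N25; 91B76.

\section{Introduction}

Limits on industrial emissions are imposed at discrete dates and at a cost, and the regulated industry answers them through its investment decisions. Ferrari and Koch (2019) describe this situation as a stochastic impulse game. The output of production is a diffusion on the positive half-line. A profit-maximizing firm can push it up, and a government that bears the social cost of emissions can push it down. Each intervention has a fixed and a proportional cost.

Ferrari and Koch conjecture that each agent acts at a constant trigger level and moves the output to a constant target. Their main result, Theorem 3.6,\footnote{We use the numbering of the version arXiv:1707.03315.} is conditional. It assumes that four smooth-fit equations have a suitably ordered solution, which satisfies a nondegeneracy condition and eight inequalities. It concludes that the four levels define an equilibrium. The hypotheses are then checked numerically in an example. The theorem does not tell whether an equilibrium exists, whether it must have the conjectured form, or whether it is unique.

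In this paper we address these three questions. We assume that each agent's running payoff, net of the proportional costs, is single-peaked, and that a very large expansion does not pay for the firm (Assumption \ref{ass:theta}). By an equilibrium we mean a pair of pure stationary Markov strategies, with disjoint closed action regions, that are optimal from every initial state against arbitrary admissible deviations. Theorem \ref{thm:main} shows that, for all fixed costs, an equilibrium exists and every equilibrium is of threshold type, possibly with an agent who never acts. The equilibria are totally ordered, and alternating best replies converge. Every ordered solution of the smooth-fit equations is an equilibrium, with nothing further to check. Finally, both agents are active in every equilibrium if and only if each fixed cost is below a critical value, which is computed from a single-agent problem.

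Ferrari and Koch impose a local version of our shape condition. If the drift is affine, as for the geometric Brownian motion and the CIR process, their assumptions on the data imply ours. For other drifts their conditional statement covers some data that we do not. However, their local condition does not guarantee that a threshold equilibrium exists (Proposition \ref{prop:counter}). Uniqueness can fail as well. By locating equilibria when the costs are small, we show that their benchmark model, a geometric Brownian motion with power payoffs, has at least three equilibria for suitable parameters.

The closest earlier existence result is due to A\"id et al.\ (2020). They prove a general verification theorem and solve a game with a scaled Brownian motion and symmetric linear payoffs; their asymmetric examples are numerical. Basei et al.\ (2022) extend the verification approach to $N$ players and treat a cash management example. Campi and De Santis (2020) solve a linear game between an impulse controller and a stopper. Zabaljauregui (2021) analyzes an iterative algorithm for discretized symmetric games. We are not aware of a published theorem that gives existence of threshold equilibria in a nonzero-sum impulse game for a general linear diffusion.

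Our method borrows from several sources. The use of fundamental solutions comes from single-agent impulse control; see Alvarez (2004), Alvarez and Lempa (2008), Egami (2008), and Liu and Zervos (2024). Matching the fixed cost with an area under the derivative of the value function goes back at least to Harrison et al.\ (1983). De Angelis et al.\ (2018) compose threshold best replies into a scalar fixed point problem for games of stopping. The consequences of monotone best replies are familiar from Topkis (1979). The main new step is to show that all best replies of an agent lie on one increasing curve, and that they move up this curve when the opponent raises her thresholds.

Section \ref{sec:setting} formulates the game. Section \ref{sec:replies} constructs the best replies, and Section \ref{sec:main} contains the main theorem. Section \ref{sec:example} treats the benchmark model and small costs, and Section \ref{sec:concl} concludes.

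\section{Setting and Problem Formulation}\label{sec:setting}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Without interventions, the output follows
\begin{equation}\label{sde}
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x,
\end{equation}
with generator $\LL u=\frac12\sigma^2u''+\mu u'$. The firm (agent 1) earns profits at rate $f_1(X_t)$, and the government (agent 2) bears costs at rate $f_2(X_t)$. Agent $i$ discounts at rate $r_i>0$ and pays $K_i+k_i\xi$ to move the output by $\xi$, where $K_i,k_i>0$. In the notation of Ferrari and Koch, $f_1=\pi$, $f_2=C(\beta\,\cdot)$, $k_1=\kappa_1/\alpha$ and $k_2=\kappa_2$. Their standing assumptions, which follow, are in force throughout.

\begin{assumption}\label{ass:standing}
\emph{(i)} The functions $\mu,\sigma$ are continuous on $[0,\infty)$, $\mu$ is Lipschitz, and $\sigma>0$ on $(0,\infty)$. Also $|\sigma(x)-\sigma(y)|\le h(|x-y|)$ for a strictly increasing $h$ with $h(0)=0$ and $\int_{0+}h^{-2}=\infty$. For $x>0$, the solution $X^x$ of \eqref{sde} stays in $(0,\infty)$.

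\emph{(ii)} The functions $f_1,f_2:[0,\infty)\to[0,\infty)$ are continuous and increasing, $f_1$ is strictly concave, and $f_2$ is strictly convex.

\emph{(iii)} $G_i(x):=\EE_x\int_0^\infty e^{-r_it}f_i(X_t)dt$ is finite for $i=1,2$.
\end{assumption}

The government may push the output to $0$. The solution $X^0$ is the decreasing, locally uniform limit of $X^x$ as $x\downarrow0$. The $f_i$ are strictly increasing. The $G_i$ are nondecreasing and continuous on $[0,\infty)$, and $(\LL-r_i)G_i+f_i=0$ on $(0,\infty)$. We write $\psi_i$ and $\phi_i$ for the increasing and the decreasing positive fundamental solutions of $\LL u=r_iu$ (Borodin and Salminen (2002), Chapter II). Since the coefficients grow at most linearly, there is $t_0>0$ such that
\begin{equation}\label{stay}
\mathbb P_x\big(X_t\ge x/2\text{ for all }t\le t_0\big)\ge1/2,\qquad x\ge1.
\end{equation}

A \emph{play} is a sequence $(\tau_n,i_n,\xi_n)$. The stopping times $\tau_n\le\infty$ are nondecreasing and tend to $\infty$, and $i_n\in\{1,2\}$ and $\xi_n>0$ are $\mathcal F_{\tau_n}$-measurable. At time $\tau_n$ the output is raised by $\xi_n$ if $i_n=1$ and lowered by $\xi_n$ if $i_n=2$. It must remain nonnegative, and it follows \eqref{sde} between interventions. As in A\"id et al.\ (2020), interventions at the same instant are executed one after another, and $X_t$ denotes the state after all of them. The firm maximizes $\mathcal J_1$ and the government minimizes $\mathcal J_2$, where
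\[
\mathcal J_i:=\EE_x\Big[\int_0^\infty e^{-r_it}f_i(X_t)dt+(-1)^i\sum_{n:\,i_n=i}e^{-r_i\tau_n}(K_i+k_i\xi_n)\Big].
\]
A play is \emph{admissible} if both integrals and both sums have finite expectation. In that case $\EE_x\int_0^\infty e^{-r_2t}X_tdt<\infty$, because $f_2$ grows at least linearly, and the total upward push on $[0,T]$ is integrable. With the Burkholder--Davis--Gundy inequality this gives
\begin{equation}\label{integr}
\EE_x\sup_{t\le T}X_t<\infty\quad\text{for all }T,\qquad\liminf_{T\to\infty}e^{-r_2T}\EE_xX_T=0.
\end{equation}

\begin{definition}\label{def:eq}
A \emph{Markov strategy} of agent $i$ consists of a closed action region $\cA_i\subset[0,\infty)$, different from $\{0\}$, and a Borel target map $\zeta_i:\cA_i\to[0,\infty)$, with $\zeta_1(x)>x$ and $\zeta_2(x)<x$. A play \emph{follows} the strategy if $X_t\notin\cA_i$ for all $t$, and agent $i$ intervenes only from states $x\in\cA_i$, moving them to $\zeta_i(x)$.

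A pair of Markov strategies is \emph{admissible} if $\cA_1\cap\cA_2=\emptyset$ and, from every $x\ge0$, an admissible play follows both. This play is unique. In an admissible pair, the strategy of agent $i$ is a \emph{best reply} if, from every $x\ge0$, no admissible play that follows the opponent's strategy gives her a better value of $\mathcal J_i$. An \emph{equilibrium} is an admissible pair of mutual best replies. Its values are denoted by $V_1(x)$ and $V_2(x)$.
\end{definition}

Deviations may thus depend on the whole history. A deviating agent may also move first when the state is in the opponent's action region. Our necessary conditions never use such moves, so the results are the same if the government has priority, as it does in Ferrari and Koch (2019).

A strategy is \emph{passive} if $\cA_i=\emptyset$, and \emph{active} otherwise. A \emph{threshold strategy} is either passive or of the form
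\[
\cA_1=[0,b^1_1],\quad\zeta_1\equiv b^1_2\quad(0<b^1_1<b^1_2),\qquad\quad
\cA_2=[b^2_2,\infty),\quad\zeta_2\equiv b^2_1\quad(0\le b^2_1<b^2_2).
\]
We call $b^i_i$ the \emph{trigger}, and give a passive firm the trigger $0$ and a passive government the trigger $\infty$. Threshold strategies are ordered componentwise; the passive one is the least for the firm and the greatest for the government. A sequence converges to an active strategy if both thresholds converge, and to the passive strategy if the triggers converge to its trigger.

Our conditions concern the net running payoffs $\theta_i(x):=f_i(x)+k_i(\mu(x)-r_ix)$.

\begin{assumption}\label{ass:theta}
\emph{(i)} There are $\hat x_1,\hat x_2\in[0,\infty]$ such that $\theta_1$ is strictly increasing on $(0,\hat x_1)$ and strictly decreasing on $(\hat x_1,\infty)$, while $\theta_2$ is strictly decreasing on $(0,\hat x_2)$ and strictly increasing on $(\hat x_2,\infty)$.

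\emph{(ii)} $G_1(x)-k_1x\to-\infty$ as $x\to\infty$.
\end{assumption}

\begin{remark}\label{rem:affine}
Condition (ii) holds if $\theta_1(x)\to-\infty$. Indeed, It\^o's formula for $e^{-r_1t}X_t\ge0$ gives $G_1(x)-k_1x\le\EE_x\int_0^\infty e^{-r_1t}\theta_1(X_t)dt$, and the right-hand side tends to $-\infty$ by \eqref{stay}.

Assumption 3.4 of Ferrari and Koch (2019) requires that $\theta_1$ increase up to a local maximum and that $\theta_2$ increase beyond a local minimum. If $\mu$ is affine, then $\theta_1$ is strictly concave and $\theta_2$ is strictly convex, so (i) is automatic. A local maximum of $\theta_1$ then forces $\theta_1\to-\infty$. Hence, for an affine drift, their assumption implies ours.
\end{remark}

\section{Solving the Game}

Assumption \ref{ass:theta} holds in this section, except in Proposition \ref{prop:counter}.

\subsection{Construction of the Best Replies}\label{sec:replies}

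We treat the two agents at once. In the \emph{reduced form}, an agent maximizes a payoff with a strictly increasing running reward $f$ and discount rate $r$. She pushes the state up at cost $K+k\xi$, and her opponent pushes it down. The state space $E$ has interior $I=(\ell,\rho)$. For the firm, $E=[0,\infty)$ and $f=f_1$. For the government, the state is $-X$, the payoff is $-\mathcal J_2$, $E=(-\infty,0]$ and $f(x)=-f_2(-x)$.

The symbols $\mu,\sigma,\LL,G,\psi,\phi$ now refer to the reduced form, and $S'$ is its scale density. For both agents, $\theta:=f+k(\mu-rx)$ is strictly increasing up to some $\hat x\in[\ell,\rho]$ and strictly decreasing afterwards. Moreover,
\begin{equation}\label{limits}
\psi\to\infty,\quad G/\psi\to0\quad\text{at }\rho,\qquad\quad\phi\to\infty,\quad(|G|+|x|)/\phi\to0\quad\text{at }\ell.
\end{equation}
To see this, fix $z\in I$ and let $T_x$ be the hitting time of $x$. Then $\EE_ze^{-rT_x}$ equals $\psi(z)/\psi(x)$ for $x>z$ and $\phi(z)/\phi(x)$ for $x<z$. It tends to $0$ at both endpoints, and so does $G(x)\EE_ze^{-rT_x}=\EE_z\int_{T_x}^\infty e^{-rt}f(X_t)dt$. The term $|x|$ matters only for the government, and there $|x|=O(|G|)$ by \eqref{stay}.

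We write $(a,A)$ for the agent's trigger and target, and $(B,b)$ for the opponent's target and trigger. Passivity means $a=\ell$ or $b=\rho$, respectively. Conditions on the target of a passive player are void.

\begin{lemma}\label{lem:ode}
Let $g$ be continuous, let $(\LL-r)u+g=0$ on $I$, and let $u'(z)=0$.
\begin{itemize}
\item[(a)] If $g<ru(z)$ on $(z,\rho)$, then $u'>0$ there and $\liminf_{x\to\rho}u/\psi>0$.
\item[(b)] If $g<ru(z)$ on $(\ell,z)$, then $u'<0$ there and $\liminf_{x\to\ell}u/\phi>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $D=u-u(z)$. For $\chi\in\{\psi,\phi\}$, the function $\chi^2(D/\chi)'/S'$ vanishes at $z$ and has derivative $2\chi\,(ru(z)-g)/(\sigma^2S')$. In case (a), $D/\psi$ is therefore positive with positive derivative on $(z,\rho)$. In case (b), $D/\phi$ is positive with negative derivative on $(\ell,z)$. The claims follow from the monotonicity of $\psi$ and $\phi$ and from \eqref{limits}.
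\end{proof}

We shall often use that, at a critical point $z$, $u''(z)$ has the sign of $ru(z)-g(z)$.

\begin{lemma}\label{lem:shape}
\begin{itemize}
\item[(a)] Let $(\LL-r)u+\theta=0$ on $I$, with $u'<0$ at points arbitrarily close to $\rho$. Then $\{u'>0\}$ is empty or an interval whose right endpoint is less than $\rho$. If $z_1<z_2$ are critical points, then $\{u'>0\}=(z_1,z_2)$ and $z_1<\hat x$.
\item[(b)] Let $(\LL-r)w+f=0$ on $I$, with $w'(z)=0$ and $w''(z)\le0$. Then $w'<0$ on $(z,\rho)$ and $\limsup_{x\to\rho}w/\psi<0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $z$ be a critical point with $u''(z)\ge0$, so that $\theta(z)\le ru(z)$. Lemma \ref{lem:ode}(a) excludes $z\ge\hat x$. Hence $z<\hat x$, and $u'<0$ on $(\ell,z)$ by Lemma \ref{lem:ode}(b). Thus $z$ is the smallest critical point. Two critical points with $u''<0$ would enclose a local minimum, which is now impossible. So there are at most two critical points. If there are two, then $u''(z_1)\ge0>u''(z_2)$, and the claim follows. If there are fewer, then $\{u'>0\}$ is empty or equals $(\ell,z)$ for the critical point $z$.

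(b) We have $rw(z)\le f(z)<f$ on $(z,\rho)$. Apply Lemma \ref{lem:ode}(a) to $-w$.
\end{proof}

Set $w_{p,q}:=G+p\psi+q\phi$ and $u_{p,q}:=w_{p,q}-kx$, so that $(\LL-r)u_{p,q}+\theta=0$. The next lemma is the verification argument of A\"id et al.\ (2020) and Ferrari and Koch (2019), adapted to allow passive players.

\begin{lemma}\label{lem:ver}
Let the opponent use a threshold strategy $(B,b)$.
\begin{itemize}
\item[(a)] Let $v\in C(E)$ be bounded below on $E\cap[x,\infty)$ for each $x\in E$, and be $C^1$ and piecewise $C^2$ on $(\ell,b)$. Suppose that
\begin{align}
(\LL-r)v+f&\le0&&\text{a.e.\ on }(\ell,b),\label{v1}\\
v(y)-v(x)&\le K+k(y-x)&&\text{for }x\le y,\label{v2}\\
v(x)&\ge v(B)&&\text{for }x\ge b.\label{v3}
\end{align}
Then $v$ dominates the agent's payoff in every admissible play that follows $(B,b)$.
\item[(b)] Let the agent use a threshold strategy $(a,A)$, with $A<b$ if both players are active. Then the pair is admissible. Suppose that $v\in C(E)$ equals $w_{p,q}$ on $(a,b)$, where $q=0$ if $a=\ell$ and $p=0$ if $b=\rho$. If $v(x)=v(A)-K-k(A-x)$ for $x\le a$ and $v(x)=v(B)$ for $x\ge b$, then $v$ is the agent's payoff.
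\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $Z_t$ be the sum of $e^{-rt}v(X_t)$ and the agent's discounted net payoff up to time $t$. By \eqref{v2} and \eqref{v3}, no intervention increases $Z$. Between interventions, $Z$ is a local supermartingale by \eqref{v1} and It\^o's formula. This includes stretches that start at $0$: stop when $|X|$ reaches a fixed level, and let the starting point tend to $0$ in the supermartingale inequality.

The hypotheses give $v\ge-c(1+|x|)$ for some $c$. By \eqref{integr} and admissibility, $Z$ is bounded below on $[0,T]$ by an integrable variable, so $\EE_xZ_T\le v(x)$. Now let $T\to\infty$. For the firm, $v$ is bounded below. For the government, take the limit along a sequence given by \eqref{integr}.

(b) At most two interventions occur at one instant. They leave the state at $A$ or $B$, outside both action regions. By the strong Markov property, $\EE_xe^{-r_i\tau_n}$ decays geometrically. The impulses are bounded for given $x$, and the expected running terms between two interventions are bounded by the values of the $G_i$ at the restarting point. Hence the pair is admissible.

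On $(a,b)$, the function $v-G$ is bounded and solves $\LL u=ru$. So, outside the action regions,
\[
v(x)=\EE_x\Big[\int_0^{\tau_1}e^{-rt}f(X_t)dt+e^{-r\tau_1}v(X_{\tau_1-})\mathbf 1_{\{\tau_1<\infty\}}\Big].
\]
Insert the conditions on the action regions and iterate. The remainder tends to $0$ by the geometric decay.
\end{proof}

We now build the curve of best replies. For $p\le0\le q$, define
\[
J_{p,q}:=\{u_{p,q}'>0\},\qquad M(p,q):=\int_I(u_{p,q}')^+dx .
\]
For $p<0$, both $w_{p,q}$ and $u_{p,q}$ tend to $-\infty$ at $\rho$, so $J_{p,q}$ is an interval by Lemma \ref{lem:shape}(a). The increasing union $J_{0,q}=\bigcup_{p<0}J_{p,q}$ is an interval too. For $p=0$, either $\rho=\infty$ and $u_{0,q}\to-\infty$ by Assumption \ref{ass:theta}(ii), or $\rho=0$ and $u_{0,q}$ extends continuously to $0$. For $q>0$, $u_{p,q}\to+\infty$ at $\ell$.

Consequently, if $q>0$ and $J_{p,q}=(a,A)$ is nonempty, then $a\in I$, $A\in E$, and $M(p,q)=u_{p,q}(A)-u_{p,q}(a)$ is finite. Furthermore,
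\begin{equation}\label{trigger}
u_{p,q}'(a)=0,\qquad\theta(a)\le ru_{p,q}(a),\qquad a<\hat x .
\end{equation}
The second relation says that $u_{p,q}''(a)\ge0$. The third follows from Lemma \ref{lem:shape}(a) for $p<0$, and by inclusion for $p=0$.

By dominated and monotone convergence, $M$ is continuous on $\{q>0\}$, tends to $0$ as $q\to\infty$, and tends to $M(p,0)$ as $q\downarrow0$. Where it is positive and finite, it is strictly increasing in $p$ and strictly decreasing in $q$. Thus
\[
Q(p):=\min\{q\ge0:M(p,q)\le K\},\qquad p\le0,
\]
is well defined. It is continuous, because $M(p,q)<K$ for $q>Q(p)$ and $M(p,q)>K$ for $0<q<Q(p)$, and these inequalities persist for nearby $p$.

If $Q(p)>0$, let $s(p)$ be the threshold strategy whose trigger and target are the endpoints $a(p)<A(p)$ of $J_{p,Q(p)}$. If $Q(p)=0$, let $s(p)$ be passive. Write $u_p:=u_{p,Q(p)}$ and
\[
F_p(x):=u_p\big(x\vee a(p)\big)+kx .
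\]
This function is continuous on $E\setminus\{\rho\}$, and on all of $E$ if $p=0$. By \eqref{trigger}, it is $C^1$ and satisfies \eqref{v1} on $I$, since $(\LL-r)F_p+f=\theta-ru_p(a(p))$ below $a(p)$. It satisfies \eqref{v2} because $M(p,Q(p))\le K$. If $s(p)$ is active, equality holds in \eqref{v2} for $x\le a(p)$ and $y=A(p)$.

\begin{lemma}\label{lem:curve}
\begin{itemize}
\item[(a)] $F_0$ is strictly increasing. For $p<0$, $F_p\to-\infty$ at $\rho$, and there is $m\in[\ell,\rho)$ such that $F_p'>0$ on $(\ell,m)$ and $F_p'<0$ on $(m,\rho)$.
\item[(b)] The map $p\mapsto s(p)$ is nondecreasing and continuous. The map $p\mapsto F_p(x)$ is continuous for each $x\in E\setminus\{\rho\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $w=w_{p,Q(p)}$. If $Q(p)>0$, then $w'(a(p))=k>0$, so the first critical point of $w$ after $a(p)$, if any, has $w''\le0$. If $Q(p)=0$, every critical point has $w''<0$, for otherwise Lemma \ref{lem:ode}(b) would contradict \eqref{limits}. By Lemma \ref{lem:shape}(b), $F_p'$ has at most one zero, where it passes from positive to negative, and it has none if $p=0$. For $p<0$ we know that $w\to-\infty$ at $\rho$, which gives the claim. For $p=0$, either $F_0'(a(0))=k$ or $F_0=G$ is nondecreasing, so $F_0'>0$.

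(b) \emph{Monotonicity.} Let $p<\bar p$ and $Q(p)>0$. Then $Q(\bar p)>Q(p)$. Denote the two strategies by $(a,A)$ and $(\bar a,\bar A)$. The function $g=u_{\bar p}-u_p$ is a positive solution of $\LL g=rg$, so $g'/S'$ is strictly increasing. Hence $g'<0$ to the left of some $z\in[\ell,\rho]$, and $g'>0$ to its right.

If $z\le a$, then $\int_a^Au_{\bar p}'>K$. If $z\ge\bar A$, then $\int_{\bar a}^{\bar A}u_p'>K$. Both are impossible, so $a<z<\bar A$. It follows that $u_{\bar p}'<0$ on $(\ell,a]$ and $u_p'<0$ on $[\bar A,\rho)$. Therefore $a\le\bar a$ and $A\le\bar A$.

\emph{Continuity.} Let $p_n\to p$. Then $u_{p_n}\to u_p$ in $C^1$ on compact subsets of $I$. Suppose that $Q(p)>0$. Since $\theta$ is constant on no interval, neither is $u_p$. So $u_p'<0$ on a dense subset of $I\setminus[a(p),A(p)]$, and the endpoints of the intervals $\{u_{p_n}'>0\}$ converge to $a(p)$ and $A(p)$.

Suppose that $Q(p)=0$ but $a(p_n)\not\to\ell$. A subsequence then converges to some $z\in I$ with $z\le a(0)<\hat x$. By \eqref{trigger}, $u_{p,0}'(z)=0$ and $\theta(z)\le ru_{p,0}(z)$. Lemma \ref{lem:ode}(b) now contradicts \eqref{limits}.

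This proves that $s$ is continuous. It also gives $F_{p_n}(x)\to F_p(x)$, except when $x=\ell=0$ and $Q(p)=0<Q(p_n)$. In that case $K\le G(A(p_n))-G(0)$, so $A(p_n)\ge x_0$ for some $x_0>0$. For $0<y<x_0$ we then have $u_{p_n,0}(a(p_n))\le F_{p_n}(0)\le u_{p_n}(y)$. Let $n\to\infty$, and then $y\downarrow0$.
\end{proof}

\begin{proposition}\label{prop:reply}
Every threshold strategy $(B,b)$ of the opponent has exactly one threshold best reply. It is $s(P)$, where $P=0$ if the opponent is passive, and otherwise $P=P(B,b)$ is the unique $p<0$ such that
\begin{equation}\label{match}
F_p(b)=F_p(B).
\end{equation}
The agent's payoff is $F_P(x\wedge b)$, and $A(P)<b$ if both players are active. The number $P$ is a continuous, nondecreasing function of the opponent's strategy. The payoff at each $x$ is also nondecreasing in the opponent's strategy.
\end{proposition}

\begin{proof}
\emph{Step 1: existence.} Against a passive opponent, apply both parts of Lemma \ref{lem:ver} to $F_0$. Otherwise put $H(p)=F_p(b)-F_p(B)$. By Lemma \ref{lem:curve}, $H$ is continuous and $H(0)>0$.

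Fix $z\in(B,b)$. For $p\le-1$, we have $J_{p,Q(p)}\subset J_{p,0}\subset J_{-1,0}$, and the last interval ends before $\rho$. Also $u_{p,0}'\to-\infty$ locally uniformly as $p\to-\infty$. Hence $a(p)\le z$ for very negative $p$, and then \eqref{v2} gives
\[
H(p)\le K+k(z-B)+G(b)-G(z)+p\big(\psi(b)-\psi(z)\big).
\]
The right-hand side tends to $-\infty$, so $H$ has a zero $p<0$. At a zero, the point $m$ of Lemma \ref{lem:curve}(a) lies in $(B,b)$. If $s(p)$ is active, then $F_p'\ge k$ below $A(p)$, so $A(p)\le m<b$. Both parts of Lemma \ref{lem:ver} apply to $v=F_p(\cdot\wedge b)$. Thus $s(p)$ is a best reply with payoff $v$.

\emph{Step 2: uniqueness.} Two zeros of $H$ give the same optimal payoff. Comparing the coefficients of $\psi$ just below $b$ shows that they coincide. Therefore
\begin{equation}\label{sign}
H(p)\text{ has the sign of }p-P .
\end{equation}
Let $(\tilde a,\tilde A)$ be any threshold best reply. Its payoff is $v$. So $U=v-kx$ is constant on $(\ell,\tilde a)$ and, by the strong Markov property, solves $(\LL-r)U+\theta=0$ on $(\tilde a,b)$. The same is true with $a(P)$ in place of $\tilde a$. Since $\theta$ is constant on no interval, $\tilde a=a(P)$. In the active case, $U(\tilde A)=U(\tilde a)+K=U(A(P))$. As $A(P)$ is the only maximizer of $U$, we get $\tilde A=A(P)$.

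\emph{Step 3: monotonicity.} Let $(B,b)\le(\bar B,\bar b)$ be active strategies, with parameters $P$ and $\bar P$. By Lemma \ref{lem:curve}(a), $F_P(\bar b)\le F_P(b)=F_P(B)$, and the minimum of $F_P$ over $[B,\bar b]$ is attained at $\bar b$. Hence $F_P(\bar b)\le F_P(\bar B)$, and \eqref{sign} gives $P\le\bar P$. This inequality is trivial if the greater strategy is passive.

In either case $\bar v=F_{\bar P}(\cdot\wedge\bar b)$ satisfies $\bar v\ge\bar v(B)$ to the right of $B$, again by Lemma \ref{lem:curve}(a). So Lemma \ref{lem:ver}(a) applies to $\bar v$ against $(B,b)$, and $\bar v\ge v$.

\emph{Step 4: continuity.} At an active strategy, continuity of $P$ follows from \eqref{sign} and the continuity of each $F_p$. Now let $b_n\to\rho$ and fix $p<0$. We must show that $P(B_n,b_n)>p$ for large $n$, and we may assume that these strategies are active. Fix $B_0\in I$. For large $n$, $b_n>B_0$ and $F_p(b_n)<F_p(B_0)$. By Lemma \ref{lem:curve}(a) and \eqref{sign}, the claim then holds whenever $B_n\ge B_0$. For the firm we may take $B_0=0$, which covers all $B_n$. For the government it covers every sequence along which the firm's targets stay bounded. \emph{Continuity at the passive strategy of the firm is asserted only along such sequences.} This restriction is harmless below, because the targets of the firm's best replies never exceed its $A(0)<\infty$.
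\end{proof}

\subsection{The Main Theorem}\label{sec:main}

We return to the original coordinates. Let $s_j^0$ be the best reply of agent $j$ to a passive opponent, that is, her optimal strategy when alone. For $i\ne j$, let $v_i^0$ be the value of $\mathcal J_i$ when $i$ is passive and $j$ uses $s_j^0$. By Lemma \ref{lem:ver}(b), $v_i^0=G_i$ if $s_j^0$ is passive. Otherwise, in terms of the thresholds of $s_j^0$,
\begin{align*}
v_1^0(x)&=\Big(G_1-\frac{G_1(b^2_2)-G_1(b^2_1)}{\psi_1(b^2_2)-\psi_1(b^2_1)}\,\psi_1\Big)(x\wedge b^2_2),\\
v_2^0(x)&=\Big(G_2-\frac{G_2(b^1_2)-G_2(b^1_1)}{\phi_2(b^1_2)-\phi_2(b^1_1)}\,\phi_2\Big)(x\vee b^1_1).
\end{align*}
The \emph{critical fixed cost} of agent $i$, which does not depend on $K_i$, is
\[
K_i^*:=\sup_{0\le x\le y}\big\{v_i^0(y)-v_i^0(x)-k_i(y-x)\big\}\in[0,\infty].
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:standing} and \ref{ass:theta} hold, and let $K_1,K_2>0$. Equilibria are understood as in Definition \ref{def:eq}.
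\begin{itemize}
\item[(i)] An equilibrium exists, and every equilibrium consists of threshold strategies.
\item[(ii)] The equilibria are totally ordered, and there are a least and a greatest one. Along this order, $V_1(x)$ and $V_2(x)$ are nondecreasing for every $x$. Thus the greatest equilibrium is the best for the firm, and the least is the best for the government.
\item[(iii)] Starting from any threshold strategy of either agent, alternating threshold best replies converge to an equilibrium.
\item[(iv)] Two active threshold strategies form an equilibrium if and only if
\begin{equation}\label{order}
0<b^1_1<b^1_2<b^2_2,\qquad b^1_1<b^2_1<b^2_2,
\end{equation}
and the associated values $v_i$ of $\mathcal J_i$ satisfy
\begin{equation}\label{fit}
v_1'(b^1_1+)=v_1'(b^1_2)=k_1,\qquad v_2'(b^2_1)=v_2'(b^2_2-)=k_2 .
\end{equation}
\item[(v)] Agent $i$ is passive in some equilibrium if and only if $K_i\ge K_i^*$. In particular, if $K_1<K_1^*$ and $K_2<K_2^*$, then \eqref{order}--\eqref{fit} has a solution, and its solutions are exactly the equilibria.
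\end{itemize}
\end{theorem}

\begin{proof}
Steps 1--3 show that every equilibrium is of threshold type. Steps 4--6 prove the rest.

\emph{Step 1: necessary conditions.} Fix an equilibrium and take the reduced form of either agent. Let $(\cA,\zeta)$ be her strategy, $(\tilde\cA,\tilde\zeta)$ that of the opponent, and $\cI=E\setminus(\cA\cup\tilde\cA)$. Let $v$ be her payoff and $U=v-kx$. The rules of the game give
\begin{equation}\label{E1}
U(\zeta(x))=U(x)+K\quad\text{on }\cA,\qquad U(\tilde\zeta(x))>U(x)\quad\text{on }\tilde\cA .
\end{equation}
The agent can jump once and then resume her strategy, so
\begin{equation}\label{E2}
U(y)\le U(x)+K\qquad\text{for }x\notin\tilde\cA,\ y\ge x .
\end{equation}
She can also wait until the exit time $\tau$ from a bounded, relatively open interval $N\ni x$ that is disjoint from $\tilde\cA$. Hence
\[
U(x)\ge\EE_x\Big[\int_0^\tau e^{-rt}\theta(X_t)dt+e^{-r\tau}U(X_\tau)\mathbf 1_{\{\tau<\infty\}}\Big]
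\]
for the uncontrolled process, with equality if $N\subset\cI$.

The equality shows that $(\LL-r)U+\theta=0$ on $\cI\cap I$. It also shows that $U$ is continuous on each component of $\cI$, up to those endpoints that lie in $I$. Shrinking $N$ gives
\begin{equation}\label{E3}
\theta\le rU\ \text{ at local minima of $U$ outside }\tilde\cA,\qquad\theta\ge rU\ \text{ at local maxima of $U$ in }\cI .
\end{equation}
The set $\cI\cap I$ is nonempty. Otherwise, by connectedness, one action region would be all of $E$, and no play could follow that strategy.

\emph{Step 2: targets from the boundary of $\cI$ lie in $\cI$.} Let $x\in I$ be an endpoint of a component of $\cI\cap I$. Take the reduced form of the agent with $x\in\cA$, and put $y=\zeta(x)$. By \eqref{E1} and \eqref{E2}, $y$ maximizes $U$ on $E\cap[x,\infty)$. So $y\notin\cA$.

Suppose that $y\in\tilde\cA$. Then $z:=\tilde\zeta(y)<x$ by \eqref{E1}. Let $\tilde v$ be the payoff that the opponent maximizes, and let $\tilde K,\tilde k$ be her costs. We have
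\[
\tilde v(x)=\tilde v(y)=\tilde v(z)-\tilde K-\tilde k(y-z).
\]
But she can jump to $z$ from points of the component close to $x$. By continuity, $\tilde v(x)\ge\tilde v(z)-\tilde K-\tilde k(x-z)$. This contradicts $y>x$. Hence $y\in\cI$.

\emph{Step 3: threshold form.} Keep $x$ and $y$ as in Step 2. By \eqref{E2},
\begin{equation}\label{lower}
U(z)\ge U(y)-K=U(x)\qquad\text{for }z\le y,\ z\notin\tilde\cA .
\end{equation}
So $x$ is a local minimum, and \eqref{E3} gives $\theta(x)\le rU(x)<rU(y)\le\theta(y)$. It follows that $x<\hat x$ and that $\theta\le rU(x)$ to the left of $x$.

We claim that $v(z)\le\lambda(z):=U(x)+kz$ for $z\le x$. Follow the equilibrium play from $z$ until the state first enters $[x,\infty)$, counting intermediate states at a single instant. Before this happens, $(\LL-r)\lambda+f=\theta-rU(x)\le0$, and no intervention increases $\lambda$ net of the agent's costs. If the state enters by diffusion, the continuation payoff is $v(x)=\lambda(x)$. If it enters by a jump from $z_1$ to $z_2$, the continuation payoff net of the cost is $U(z_2)-K+kz_1$, which is at most $\lambda(z_1)$ by \eqref{E2}. The supermartingale argument of Lemma \ref{lem:ver}(a) proves the claim.

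By the claim and \eqref{lower}, $U=U(x)$ at all points to the left of $x$ outside $\tilde\cA$. Since $\theta$ is constant on no interval, $(\ell,x]$ does not meet the relatively open set $\cI$. By connectedness, $(\ell,x]\subset\cA$.

Apply this to a component $(c,d)$ of $\cI\cap I$ in the original coordinates. If $c>0$, it must belong to the firm's action region, and $[0,c]\subset\cA_1$. Likewise $[d,\infty)\subset\cA_2$ if $d<\infty$. Thus $\cA_1$ is $[0,c]$ or empty, and $\cA_2$ is $[d,\infty)$ or empty.

It remains to see that the target of an active agent is constant. Since $U$ is constant on $\cA$, all her targets maximize $U$ over $E$. By \eqref{E1}, all maximizers lie in the interval $\cI$. Two maximizers $y_1<y_2$ would enclose a local minimum $z$, and \eqref{E3} would give
\[
\theta(z)\le rU(z)\le r\max U\le\min\{\theta(y_1),\theta(y_2)\}.
\]
This contradicts Assumption \ref{ass:theta}(i).

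\emph{Step 4: existence, order and convergence.} Let $s_i$ and $P_i$ be the maps of Section \ref{sec:replies} for agent $i$, with strategies written in the original coordinates. Then $s_1$ and $P_1$ are nondecreasing. The reflection reverses the order, so $s_2$ and $P_2$ are nonincreasing. The targets of the strategies $s_1(p)$ are bounded. By Lemma \ref{lem:curve} and Proposition \ref{prop:reply}, the map
\[
T:=P_1\circ s_2\circ P_2\circ s_1
\]
is therefore continuous and nondecreasing. It sends $(-\infty,0]$ into the compact interval $[P_1(s_2(0)),0]$. Hence its fixed points form a nonempty compact set, and each of its orbits converges monotonically to a fixed point.

By Steps 1--3 and Proposition \ref{prop:reply}, the equilibria are exactly the pairs
\[
\big(s_1(p),\ s_2(P_2(s_1(p)))\big)\qquad\text{with }T(p)=p .
\]
This pair is a continuous, nondecreasing function of $p\le0$. That proves (i), (iii), and the first sentence of (ii). The monotonicity of the payoffs in Proposition \ref{prop:reply} gives the rest of (ii).

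\emph{Step 5: proof of (iv).} In an equilibrium with both agents active, Proposition \ref{prop:reply} gives \eqref{order} and \eqref{fit}.

Conversely, assume \eqref{order} and \eqref{fit}, and take either reduced form. On $[a,b]$, the payoff $v$ coincides with a solution $w$ of $(\LL-r)w+f=0$ on $I$. Since $w'(a)=k>0$ and $w(B)=w(b)$, there is a first critical point of $w$ after $a$, and $w''\le0$ there. By Lemma \ref{lem:shape}(b), $w'<0$ near $\rho$. So Lemma \ref{lem:shape}(a) applies to $u=w-kx$, which has the critical points $a$ and $A$. It gives $\{u'>0\}=(a,A)$ and $a<\hat x$.

Therefore $\theta\le\theta(a)\le ru(a)$ on $(\ell,a)$, which yields \eqref{v1}. Also $\int(u')^+=u(A)-u(a)=K$, which yields \eqref{v2}. Condition \eqref{v3} holds with equality. By Lemma \ref{lem:ver}(a), each strategy is a best reply.

\emph{Step 6: proof of (v).} If $i$ is passive in an equilibrium, then $j$ uses $s_j^0$. So such an equilibrium exists exactly when passivity is a best reply to $s_j^0$. In the reduced form, $K_i\ge K_i^*$ says that the payoff from passivity satisfies \eqref{v2}. This is sufficient by Lemma \ref{lem:ver}(a). It is necessary by \eqref{E2}, since that payoff is constant on the opponent's action region.
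\end{proof}

Equations \eqref{fit} are the four equations of Ferrari and Koch (2019). Under our assumptions, part (iv) removes their eight inequalities and their nondegeneracy condition, and part (v) supplies a solution. We next show that their local shape condition cannot replace Assumption \ref{ass:theta}(i).

\begin{proposition}\label{prop:counter}
There are data satisfying Assumptions \ref{ass:standing} and \ref{ass:theta}(ii), as well as Assumption 3.4 of Ferrari and Koch (2019), for which no pair of threshold strategies is an equilibrium.
\end{proposition}

\begin{proof}
Take $r_1=r_2=k_1=1$, $k_2=40$, $K_1=1/2$, $f_1=\sqrt x$, $f_2=x^2$ and $\sigma(x)=\varsigma x$. Choose a smooth $R\le\sqrt x$ on $(0,\infty)$, with $R'>0$ and $R=\sqrt x$ outside $[4,16]$, such that $R(y_2)-R(y_1)-(y_2-y_1)>1$ for some $y_1<y_2$. Put
\[
c=\frac1{1+\varsigma^2/8},\qquad\mu=\frac{cR-\sqrt x-\frac12c\,\varsigma^2x^2R''}{cR'} .
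\]
Then $\mu$ is smooth and vanishes outside $[4,16]$. For small $\varsigma$ we have $\mu\le1$ and $G_2<\infty$, and It\^o's formula gives $G_1=cR$. We may also assume that
\begin{equation}\label{rise}
G_1(y_2)-G_1(y_1)-(y_2-y_1)>K_1 .
\end{equation}
The local condition holds with the points $1/4$ for $\theta_1$ and $20$ for $\theta_2$. Moreover, $\theta_1(0)=0$ and $\theta_1\le1/4$.

Consider a threshold equilibrium. Steps 1 and 2 above did not use Assumption \ref{ass:theta}. If the firm is active, they give $\theta_1(b^1_2)\ge\theta_1(x)+K_1$ for $0<x<b^1_1$, because $U$ is constant there. This is false for small $x$, so the firm is passive.

If the government is passive too, then $V_1=G_1$, and \eqref{rise} contradicts \eqref{E2}. Otherwise its trigger $b$ satisfies $K_2\le V_2(b)\le G_2(b)$, so $b\to\infty$ as $K_2\to\infty$. On $[0,b]$ we have $V_1=G_1+p\psi_1$ with $p\le0$, and $V_1(b)\ge0$ gives $|p|\le G_1(b)/\psi_1(b)\to0$. For large $K_2$, \eqref{rise} again contradicts \eqref{E2}.
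\end{proof}

\section{The Benchmark Example and Small Costs}\label{sec:example}

In the benchmark model, $\mu(x)=\mu x$, $\sigma(x)=\sigma x$, $f_1(x)=x^{\nu_1}$ and $f_2(x)=(\beta x)^{\nu_2}$. Here $0<\nu_1<1<\nu_2$, and $r_i>\mu\nu_i+\frac12\sigma^2\nu_i(\nu_i-1)$. Each $G_i$ is a positive multiple of $x^{\nu_i}$, so Assumption \ref{ass:theta} holds for all costs.

\begin{corollary}
In the benchmark model an equilibrium exists for all parameters. Moreover, $K_1^*>0$ and $K_2^*=\infty$. For the parameters in Table 1 of Ferrari and Koch (2019), both agents are active in every equilibrium.
\end{corollary}

\begin{proof}
We have $v_2^0\ge G_2$ for large $x$, and $G_2$ grows superlinearly, so $K_2^*=\infty$. Since $\psi_1$ is a power with exponent greater than $\nu_1$, we have $v_1^0\sim G_1$ at $0$. Hence $K_1^*>0$.

For the parameters of that table, $G_1=\sqrt x/0.095$, $G_2=50x^2$, $\psi_1=x^{\sqrt5}$, $k_1=0.8$, $K_1=0.5$ and $K_2=0.6$. The strategy $s_2^0$ is active, because $G_2-k_2x$ is unbounded above. Its trigger $b$ satisfies $K_2\le G_2(b)$, so $b>0.1$. From $v_1^0(b)\ge0$ we get $v_1^0(x)\ge G_1(x)(1-x/b)$ on $[0,b]$. Therefore $K_1^*\ge v_1^0(0.04)-0.032>1.2>K_1$.
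\end{proof}

We now locate equilibria when the costs are small, for a general diffusion. Let $f_1,f_2\in C^1((0,\infty))$, and let the costs depend on $\varepsilon>0$ in such a way that
\[
\varepsilon^{-3}K_i\to\bar K_i>0,\qquad\varepsilon^{-2}k_i\to\bar k_i\ge0\qquad\text{as }\varepsilon\to0 .
\]
On $(0,\infty)$ define
\[
\gamma_i:=\frac{f_i'}{\sigma^2},\qquad\Delta_i:=\Big(\frac{6\bar K_i}{\gamma_i}\Big)^{1/3},\qquad\Phi:=\frac{\bar k_1}{\gamma_1}+\frac{\Delta_1^2}3-\frac{\bar k_2}{\gamma_2}-\frac{\Delta_2^2}3 .
\]

\begin{proposition}\label{prop:small}
Suppose that Assumption \ref{ass:theta} holds for all small $\varepsilon$, and that $\Phi$ changes sign at an isolated zero $z^*$. Then, for small $\varepsilon$, there is an equilibrium with both agents active, such that its four thresholds tend to $z^*$ and $(b^i_2-b^i_1)/\varepsilon\to\Delta_i(z^*)$.
\end{proposition}

\begin{proof}
For positive $z,\delta_1,\delta_2,d$, put $d_1=0$, $d_2=d$, and
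\[
b^i_1=z+\varepsilon(d_i-\delta_i/2),\qquad b^i_2=z+\varepsilon(d_i+\delta_i/2).
\]
We look for a solution $u_i$ of $(\LL-r_i)u_i+\theta_i=0$ with $u_i'(b^i_1)=u_i'(b^i_2)=0$. Write $u_i(z+\varepsilon y)=(\theta_i(z)+\varepsilon c)/r_i+\varepsilon^3g(y)$, with $g=g'=0$ at $d_i-\delta_i/2$. The equation becomes
\[
\tfrac12\sigma^2(z+\varepsilon y)g''+\varepsilon\mu(z+\varepsilon y)g'-\varepsilon^2r_ig=c-\frac{\theta_i(z+\varepsilon y)-\theta_i(z)}{\varepsilon}.
\]
As $\varepsilon\to0$, its coefficients converge locally uniformly to those of $\frac12\sigma^2(z)g''=c-f_i'(z)y$. The condition $g'(d_i+\delta_i/2)=0$ is affine in $c$, with limiting slope $2\delta_i/\sigma^2(z)\ne0$. It therefore determines $c$ for small $\varepsilon$, and
\[
\varepsilon^{-2}u_i'(z+\varepsilon y)\to\gamma_i(z)\big(\delta_i^2/4-(y-d_i)^2\big)
\]
locally uniformly in all variables. Consequently, with $j=3-i$,
\begin{align*}
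Y_i&:=\frac1{\varepsilon^{3}}\Big(\int_{b^i_1}^{b^i_2}u_i'\,dx-K_i\Big)\ \to\ e_i:=\frac{\gamma_i(z)\delta_i^3}6-\bar K_i,\\
Y_{i+2}&:=\frac1{\varepsilon^3\gamma_i(z)\delta_j}\int_{b^j_1}^{b^j_2}(u_i'+k_i)\,dx\ \to\ e_{i+2}:=\frac{\bar k_i}{\gamma_i(z)}+\frac{\delta_i^2}4-\frac{\delta_j^2}{12}-d^2 .
\end{align*}
If the four continuous functions $Y_1,\dots,Y_4$ vanish and \eqref{order} holds, then $v_i=u_i+k_ix$ on $[b^1_1,b^2_2]$ by Lemma \ref{lem:ver}(b). The thresholds then form an equilibrium by Theorem \ref{thm:main}(iv).

When $e_1=e_2=0$, we have $\delta_i=\Delta_i(z)$ and $e_3-e_4=\Phi(z)$. At $z=z^*$, the equations $e_3=0$ and $e_4=0$ thus prescribe the same value of $d^2$. Choosing $i$ with $\Delta_i\ge\Delta_j$, we see that this value is at least
\[
\Delta_i^2/4-\Delta_j^2/12>(\Delta_i-\Delta_j)^2/4 .
\]
So the limit system has a solution with $d>|\delta_1-\delta_2|/2$, and \eqref{order} holds near it for small $\varepsilon$.

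Near this solution, $(z,e_1,e_2,e_3)$ are continuous coordinates. Consider the box $|z-z^*|\le\eta$, $|e_1|,|e_2|,|e_3|\le\eta'$, with $\eta$ small and then $\eta'$ small. Each of the functions $e_3-e_4$, $e_1$, $e_2$, $e_3$ has strict opposite signs on the corresponding pair of faces. For small $\varepsilon$, the same holds for $Y_3-Y_4$, $Y_1$, $Y_2$, $Y_3$. By the Poincar\'e--Miranda theorem (Miranda (1940)), continuous functions with this property have a common zero in the box. Letting the box shrink slowly as $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:three}
In the benchmark model with $\nu_2<1+2\nu_1/3$, there are costs $K_i,k_i>0$ for which at least three equilibria have both agents active.
\end{corollary}

\begin{proof}
Here
\[
x^{-2}\Phi(x)=c_1x^{1-\nu_1}-c_2x^{1-\nu_2}+c_3x^{-2\nu_1/3}-c_4x^{-2\nu_2/3},
\]
and any positive $c_1,\dots,c_4$ can be obtained by choosing $\bar k_1,\bar k_2,\bar K_1,\bar K_2$. By hypothesis, the exponents are strictly decreasing. Some nontrivial combination of these four powers vanishes at $x=1,2,3$. By Descartes' rule for real exponents, the number of its positive zeros, counted with multiplicity, is at most the number of sign changes of its coefficients. Hence the coefficients alternate strictly and the three zeros are simple. Apply Proposition \ref{prop:small} at each of them.
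\end{proof}

\begin{remark}
Ferrari and Koch observe numerically, for $\nu_2=2$, that the impulses of both agents shrink when $K_1$ grows. In the benchmark model with $\bar k_1=\bar k_2=0$, the only zero of $\Phi$ is given by $(z^*)^{\nu_2-\nu_1}=\nu_1\bar K_2/(\nu_2\beta^{\nu_2}\bar K_1)$. As a function of $\bar K_1$, the common limiting size $\Delta_1(z^*)=\Delta_2(z^*)$ is then proportional to $\bar K_1^{-(3-\nu_2)/(3(\nu_2-\nu_1))}$. In this limit, the observed effect occurs for $\nu_2<3$ and is reversed for $\nu_2>3$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Under single-peaked net payoffs and a growth condition, the equilibria of the pollution control game correspond to the fixed points of one continuous, nondecreasing function of a real variable. This yields existence for all fixed costs, a ranking of the equilibria, and a convergent way of computing one. Several equilibria can coexist even in the benchmark model, so a comparative statics analysis has to specify which one it follows.

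Our classification covers pure stationary Markov strategies with disjoint closed action regions. It says nothing about randomized or history-dependent equilibria. We also leave open which benchmark parameters give a unique equilibrium.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item \textsc{A\"id, R., Basei, M., Callegaro, G., Campi, L., Vargiolu, T.} (2020). Nonzero-sum Stochastic Differential Games with Impulse Controls: a Verification Theorem with Applications. \textsl{Math.\ Oper.\ Res.} \textbf{45} 205--232.
\item \textsc{Alvarez, L.H.R.} (2004). A Class of Solvable Impulse Control Problems. \textsl{Appl.\ Math.\ Optim.} \textbf{49} 265--295.
\item \textsc{Alvarez, L.H.R., Lempa, J.} (2008). On the Optimal Stochastic Impulse Control of Linear Diffusions. \textsl{SIAM J.\ Control Optim.} \textbf{47} 703--732.
\item \textsc{Basei, M., Cao, H., Guo, X.} (2022). Nonzero-sum Stochastic Games and Mean-field Games with Impulse Controls. \textsl{Math.\ Oper.\ Res.} \textbf{47}. ArXiv:1901.08085.
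\item \textsc{Borodin, A.N., Salminen, P.} (2002). \textsl{Handbook of Brownian Motion: Facts and Formulae}, 2nd edition. Birkh\"auser.
\item \textsc{Campi, L., De Santis, D.} (2020). Nonzero-sum Stochastic Differential Games between an Impulse Controller and a Stopper. \textsl{J.\ Optim.\ Theory Appl.} \textbf{186}. ArXiv:1904.00059.
\item \textsc{De Angelis, T., Ferrari, G., Moriarty, J.} (2018). Nash Equilibria of Threshold Type for Two-player Nonzero-sum Games of Stopping. \textsl{Ann.\ Appl.\ Probab.} \textbf{28}. ArXiv:1508.03989.
\item \textsc{Egami, M.} (2008). A Direct Solution Method for Stochastic Impulse Control Problems of One-dimensional Diffusions. \textsl{SIAM J.\ Control Optim.} \textbf{47} 1191--1218.
\item \textsc{Ferrari, G., Koch, T.} (2019). On a Strategic Model of Pollution Control. \textsl{Ann.\ Oper.\ Res.} \textbf{275}. ArXiv:1707.03315.
\item \textsc{Harrison, J.M., Sellke, T.M., Taylor, A.J.} (1983). Impulse Control of Brownian Motion. \textsl{Math.\ Oper.\ Res.} \textbf{8} 454--466.
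\item \textsc{Liu, Z., Zervos, M.} (2024). The Solution to an Impulse Control Problem Motivated by Optimal Harvesting. ArXiv:2403.17875.
\item \textsc{Miranda, C.} (1940). Un'osservazione su un teorema di Brouwer. \textsl{Boll.\ Un.\ Mat.\ Ital.\ (2)} \textbf{3} 5--7.
\item \textsc{Topkis, D.M.} (1979). Equilibrium Points in Nonzero-sum $n$-person Submodular Games. \textsl{SIAM J.\ Control Optim.} \textbf{17} 773--787.
\item \textsc{Zabaljauregui, D.} (2021). A Fixed-point Policy-iteration-type Algorithm for Symmetric Nonzero-sum Stochastic Impulse Control Games. \textsl{Appl.\ Math.\ Optim.} \textbf{84}. ArXiv:1909.03574.
\end{list}

\end{document}
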